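\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\bN}{\mathbf N}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Universality in deep neural networks at growing depth]{Universality in Deep Neural Networks:\\ Wasserstein bounds linear in the depth and a Lindeberg principle up to cubic depth}
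\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a fully connected network of depth $L$ and width $n$ with general weights, at a fixed input. For tanh-like activations and weights with four moments, the $2$-Wasserstein distance between the normalized output and its Gaussian limit is $O(n^{-1/2}+L/n)$ for $L\le n$. The constant does not depend on the depth and is locally uniform in the weight and bias variances, criticality included. We also treat other activations, unequal widths and any moment of order $p>2$. Universality lasts much longer than Gaussianity: replacing all hidden weights by Gaussian ones costs $O(1/n+\sqrt{L/n^3})$ in total variation, and the scale $L\asymp n^3$ is sharp.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The training of a neural network starts from randomly drawn parameters, so the law of a random network is one of the first objects that a theory of deep learning has to describe. Two simplifications are common. One replaces the weights by Gaussian ones, and the other replaces the whole network by its Gaussian infinite-width limit. Both are justified at fixed depth. This paper asks how deep the network can be before each of them fails.

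The Gaussian limit was found by Neal \cite{Nea96} for one hidden layer and extended to deep networks in \cite{LBN18,MHR18}. For Gaussian weights and fixed depth, rates of convergence were proved in \cite{BT24,FHM25,Tre23,CP25}, and higher-order expansions in \cite{Cel26b,NO26}. The cumulant computations of \cite{Han24}, also for Gaussian weights, point to $L/n$ as the parameter that governs the distance from Gaussianity. When depth and width are proportional, non-Gaussian limits appear \cite{HN20,LNR22}.

For general weights, convergence was proved in \cite{Han23}. A $1$-Wasserstein rate whose exponent decays geometrically in $L$ is given in \cite{BR25}. Celli \cite{Cel26a} obtains the rate $n^{-1/2}$ in the Kolmogorov and $1$-Wasserstein distances, for Lipschitz activations and nonzero biases. That result needs moments of order $5\cdot2^{L+1}$ and allows $L=O((\log n)^{1/3})$. Much larger depths are reached there when the activation is bounded and the bias variance is large compared with the weight variance. In the $2$-Wasserstein distance, Giovagnini, Kotitsas and Romito \cite{GKR26} use a Lindeberg exchange of the layers to obtain the bound
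\begin{equation}\label{eq:GKR}
C(L)\Bigl(n_L^{-1/2}+\Bigl(\sum_{k<L}n_k^{-1/2}\Bigr)^{1/4}\Bigr),
\end{equation}
for activations in $C_b^3$ if there are biases and in $C_b^{3\cdot2^{L-1}}$ if there are none. The growth of $C(L)$ is not tracked.

Our first goal is to improve \eqref{eq:GKR} in the widths and in the depth at once. For activations such as tanh and arctan, and weights with four moments, we replace it by
\[
C\sqrt{K_{L+1}}\Bigl(n_L^{-1/2}+\sum_{k\le L}n_k^{-1}\Bigr),
\]
valid as long as the sum is at most $1$. Here $K_{L+1}$ is the limiting variance and $C$ does not depend on $L$. The error is relative, so the bound keeps its meaning when $K_{L+1}\to0$, as happens at the critical initialization. It gives a central limit theorem for all $L=o(n)$. A version with a constant exponential in $L$ holds whenever $\sigma^2$ has a Lipschitz derivative, and so for every activation of \cite{GKR26}.

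Our second goal is to find the range of the Lindeberg principle itself. In \cite[Theorem 2.7]{GKR26} the passage to Gaussian weights costs $C(L)\sum_kn_k^{-1/2}$. We show that, for tanh-like activations, all hidden layers can be exchanged at a cost $C(1/n+\sqrt{L/n^3})$ in total variation. We also show that the fourth cumulant of the weights becomes visible at depth of order $n^3$. The closest earlier result is the log-normal approximation of Hanin and Nica \cite{HN20}, whose Kolmogorov bounds also reach beyond the proportional regime. It concerns the matrix products that arise from linear and ReLU networks, with symmetric weights having all moments, and rests on that product structure. The fact that the kurtosis enters one layer of a linear network only at order $n^{-2}$ is noted in \cite{Cae26}.

\textbf{Section \ref{sec:setup}} contains the assumptions and the statements, and \textbf{Section \ref{sec:idea}} explains the method. The Lindeberg principle is proved in \textbf{Section \ref{sec:lind}}, the Wasserstein bounds in \textbf{Section \ref{sec:W2}}, and the failure of universality at cubic depth in \textbf{Section \ref{sec:cubic}}. Two appendices contain Wasserstein lower bounds and an estimate for Gaussian mixtures.

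\section{The setup and main results}\label{sec:setup}

\begin{definition}
Let $L,n_0,\dots,n_{L+1}\ge1$ and fix an input $x\in\R^{n_0}$. The \textbf{fully connected network} with activation $\sigma$ is given by
\[
z^{(1)}=W^{(1)}x+b^{(1)},\qquad z^{(\ell+1)}=W^{(\ell+1)}\sigma(z^{(\ell)})+b^{(\ell+1)},\quad 1\le\ell\le L,
\]
where $W^{(\ell)}\in\R^{n_\ell\times n_{\ell-1}}$, $b^{(\ell)}\in\R^{n_\ell}$, and $\sigma$ acts on each coordinate. We put $d=n_{L+1}$.
\end{definition}

\begin{assumption}\label{ass:w}
Let $p\in(2,4]$, and let $\mu$ be a law on $\R$ with mean $0$, variance $1$ and $m_p=\int|u|^p\,d\mu<\infty$. The weights are $W^{(\ell)}_{ij}=\sqrt{C_W/n_{\ell-1}}\,w^{(\ell)}_{ij}$, where $C_W>0$ and $w_{ij}^{(\ell)}$ is standard Gaussian for $\ell=1$ and has law $\mu$ for $\ell\ge2$. The biases have law $\Ncal(0,c_b)$ with $c_b\ge0$. All these variables are independent.
\end{assumption}

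With $N$ a standard Gaussian variable, set
\[
H(u)=c_b+C_W\sigma(u)^2,\quad V(q)=\E H(\sqrt qN),\quad K_1=c_b+\frac{C_W|x|^2}{n_0},\quad K_{\ell+1}=V(K_\ell).
\]
The infinite-width limit of $z^{(L+1)}$ is $\Zcal^{(L+1)}\sim\Ncal(0,K_{L+1}I_d)$.

\begin{assumption}\label{ass:s}
The activation is continuous, $\sigma^2$ has a Lipschitz derivative, and $K_\ell>0$ for all $\ell$.
\end{assumption}

Both assumptions are in force throughout. The regularity condition holds for every $\sigma\in C_b^2$ and for ReLU. Two classes of activations will play a special role.

\begin{definition}
We call $\sigma$ \textbf{saturating} if it is odd, belongs to $C_b^4$, is strictly concave on $[0,\infty)$, and satisfies $\sigma'''(0)<0$ and $u^j\sigma^{(j)}(u)\to0$ as $u\to\infty$ for $1\le j\le4$. We call $\sigma$ \textbf{homogeneous} if $\sigma(u)=a_+\max(u,0)+a_-\min(u,0)$ with $(a_+,a_-)\ne(0,0)$.
\end{definition}

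The functions tanh, arctan and erf are saturating. The identity, ReLU and leaky ReLU are homogeneous. The contribution of the hidden layers will be measured by
\begin{equation}\label{eq:T}
T=\sum_{\ell=1}^Ln_\ell^{-(r-2)/2},\qquad
r=\begin{cases}p&\text{if $p\le3$, or $\int u^3d\mu=0$, or $\sigma^2$ is even},\\3&\text{otherwise.}\end{cases}
\end{equation}
For example, $T=\sum_\ell1/n_\ell$ if $\sigma$ is odd and $p=4$. Our main Wasserstein bound is the following.

\begin{theorem}\label{thm:W2}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\sigma$ is saturating or homogeneous;
\item[(b)] $\sigma$ is bounded and $K_\ell\to K_*>0$, with $|V'(K_*)|<1$.
\end{enumerate}
There is a constant $C$, independent of $L$ and of $n_1,\dots,n_L$, such that whenever $T\le1$,
\begin{equation}\label{eq:W2}
\Wcal_2\bigl(z^{(L+1)},\Zcal^{(L+1)}\bigr)\le C\sqrt{K_{L+1}}\,\bigl(n_L^{-(p-2)/4}+T\bigr).
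\end{equation}
In case \textup{(a)}, $C$ depends only on $\sigma,p,m_p,d$ and an upper bound for $C_W,c_b,K_1$.
\end{theorem}

The sigmoid $\frac12+\frac12\tanh(u/2)$ falls under (b) for all $C_W$ and $c_b$. Indeed, its map $V$ is that of a saturating activation with positive bias variance. It is therefore bounded, increasing and concave (\textbf{Lemma \ref{lem:act}}), with $V(0)>0$. For the remaining activations we have the next result.

\begin{theorem}\label{thm:general}
Let $M\ge1$ satisfy $C_W\|(\sigma^2)''\|_\infty K_\ell\le MK_{\ell+1}$ for $\ell\le L$. Then \eqref{eq:W2} holds for all widths, with $C=C'(4M)^{C'L}$ and $C'=C'(p,m_p,d)$.
\end{theorem}

If $\sigma$ is bounded and $c_b>0$, then $M$ can be chosen independently of $L$, and depths up to a small multiple of $\log n$ are allowed.

\textbf{Appendix \ref{app:lower}} shows that the term $T$ is of optimal order for $r=4$, and that the exponent $(p-2)/4$ is optimal for every $p$. In particular, the term $n_L^{-1/2}$ in \eqref{eq:GKR} cannot be obtained from three moments alone. The estimate of the last layer in \cite[Lemma 5.2]{GKR26} does use a fourth moment.

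We turn to the Lindeberg principle. Let $\tilde z^{(L+1)}$ be the output when all weights are Gaussian. Let $\hat z^{(L+1)}$ be the output when only $W^{(L+1)}$ is replaced by a Gaussian matrix. In both cases the variances are unchanged.

\begin{theorem}\label{thm:lind}
Let $p=4$ and let $\sigma$ be saturating or homogeneous. If $\sigma^2$ is not even, assume that $\mu$ is symmetric. Put $n=\min_{1\le\ell\le L}n_\ell$, and note that $T=\sum_{\ell}1/n_\ell$. For all depths and widths,
\begin{align}
d_{TV}\bigl(\hat z^{(L+1)},\tilde z^{(L+1)}\bigr)&\le C\,\frac{1+\sqrt T}{n},\label{eq:TV}\\
d_K\bigl(z^{(L+1)},\tilde z^{(L+1)}\bigr)&\le C\Bigl(\frac1{\sqrt{n_L}}+\frac{1+\sqrt T}{n}\Bigr),\label{eq:Kol}
\end{align}
where $C$ depends only on $\sigma,m_4,d$ and an upper bound for $C_W,c_b,K_1$.
\end{theorem}

For equal widths, universality thus holds for all $L=o(n^3)$. This range cannot be enlarged.

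\begin{theorem}\label{thm:cubic}
Let $\sigma$ be saturating, $c_b=0$ and $\alpha:=C_W\sigma'(0)^2\le1$. Let $\mu$ have all moments, and put $\kappa=m_4-3$. If all hidden widths equal $n\to\infty$ and $L/n^3\to\theta\in(0,\infty)$, then
\begin{equation}\label{eq:cubic}
\frac1n\Bigl(\log\bigl(z_1^{(L+1)}\bigr)^2-L\log\alpha+\frac Ln\Bigr)\ \Longrightarrow\ \Ncal\Bigl(-\frac\theta3-\frac{3\kappa\theta}2,\ 2\theta\Bigr),
\end{equation}
and the same holds for $\hat z^{(L+1)}$. Consequently
\[
\liminf\,\min\bigl\{d_{TV}(\hat z^{(L+1)},\tilde z^{(L+1)}),\ 2d_K(z^{(L+1)},\tilde z^{(L+1)})\bigr\}\ge\Pp\bigl(|N|\le3|\kappa|\sqrt{\theta/32}\bigr).
\]
\end{theorem}

For $\kappa\neq0$ and small $\theta$ the lower bound has order $\sqrt\theta$, which matches \eqref{eq:TV}. All our results concern one input. We do not claim that the depth dependence is optimal for each individual choice of $\sigma$, $C_W$ and $c_b$.

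\subsection{Frequently used notation}
\begin{itemize}
\item $\Wcal_k$ is the $k$-Wasserstein distance and $d_{TV}$ the total variation distance. The Kolmogorov distance is $d_K(X,Y)=\sup_t|\Pp(X\le t)-\Pp(Y\le t)|$, with coordinatewise inequalities.
\item $\bN$ is a standard Gaussian vector, independent of the other variables in the formula.
\item $C_b^k$ consists of the bounded functions with $k$ bounded continuous derivatives.
\item $\E[X;G]=\E[X\one_G]$, $\|X\|_2=(\E X^2)^{1/2}$ and $u_+=\max(u,0)$.
\item Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $p,m_p,d$. Any further dependence is stated where it arises.
\end{itemize}

\section{Idea of the proof}\label{sec:idea}

Let $\Fcal_\ell$ be generated by the parameters of layers $1,\dots,\ell-1$, and write $\E_\ell=\E[\,\cdot\mid\Fcal_\ell]$. Given $\Fcal_\ell$, the coordinates of $z^{(\ell)}$ are i.i.d.\ with variance $q_\ell$, where
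\[
q_1=K_1,\qquad q_{\ell+1}=\frac1{n_\ell}\sum_{i}H(z_i^{(\ell)}).
\]
On $\{q_\ell>0\}$, the variables $S_i=z_i^{(\ell)}/\sqrt{q_\ell}$ are conditionally independent copies of a \emph{normalized sum}
\begin{equation}\label{eq:S}
S=\sum_ja_jw_j+sN,\qquad\sum_ja_j^2+s^2=1,
\end{equation}
with independent $w_j\sim\mu$. Here $a=0$ for $\ell=1$, and $a_j=(C_W/(n_{\ell-1}q_\ell))^{1/2}\sigma(z_j^{(\ell-1)})$ for $\ell\geq2$. We write $\rho=\sum_j|a_j|^r\le1$, and $\rho_\ell$ for its value in layer $\ell$, with $\rho_\ell=0$ if $q_\ell=0$. Define
\[
g_q(u)=\frac{H(\sqrt qu)}{V(q)},\qquad R_\ell=\frac1{n_\ell}\sum_ig_{q_\ell}(S_i),\qquad\pi_\ell=n_\ell^{-r/2}\sum_ig_{q_\ell}(S_i)^{r/2}.
\]
Then $\E g_q(N)=1$. Since $C_W\sigma^2\le H$, on $\{q_\ell>0\}$ we have
\begin{equation}\label{eq:rec}
q_{\ell+1}=V(q_\ell)R_\ell,\qquad R_\ell^{r/2}\rho_{\ell+1}\le\pi_\ell .
\end{equation}
We also put $\varepsilon_\ell=n_\ell^{1-r/2}$ for $1\le\ell\le L$ and $\varepsilon_\ell=0$ for $\ell\le0$, so that $T=\sum_\ell\varepsilon_\ell$.

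For this outline take $r=4$ and equal widths. By \eqref{eq:rec}, $\rho_{\ell+1}$ is typically of order $1/n$, whatever happened in earlier layers. Hence each layer perturbs the recursion $q\mapsto V(q)$ by a factor whose bias and variance are $O(1/n)$.

For the Wasserstein bounds we follow $Y_\ell=q_\ell/K_\ell$ by means of the convex function
\[
\psi(t)=t^4\quad(|t|\le1),\qquad\psi(t)=4|t|-3\quad(|t|>1).
\]
We show that $\E\psi(Y_{L+1}-1)\lesssim T^2$ and $|\E Y_{L+1}-1|\lesssim T$. The linear growth of $\psi$ keeps the moment assumption low. These two bounds suffice because of the next lemma, in which fluctuations of the variance count only at second order. This effect is known from \cite{FHM25,Tre23,CP25}. A proof is given in \textbf{Appendix \ref{app:mix}}.

\begin{lemma}\label{lem:mix}
If $Y\ge0$ is integrable and $\bN$ has dimension $d$, then
\[
\Wcal_2(\sqrt Y\bN,\bN)\lesssim|\E Y-1|+(\E\psi(Y-1))^{1/2}.
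\]
\end{lemma}

For the Lindeberg principle we average the test function over the Gaussian layers, as in \cite{GKR26}, but we regard the result as a function of $\log q$. Two observations then improve the cost $L/n$ of a direct exchange.

First, a Gaussian layer does not increase a suitable quadratic form in the derivatives of this function. Moreover, $k$ such layers make the derivatives $O((1+k/n)^{-1/2})$. The proof is a discrete, higher-order form of the semigroup argument for reverse Poincar\'e inequalities \cite[Section 4.7]{BGL14}. Smoothing by the remaining Gaussian steps of a Lindeberg sum is a classical device; see \cite{Bol82}.

Second, the bias of order $1/n$ caused by non-Gaussian weights is proportional to the rate at which $V$ contracts in the variable $\log q$. It can therefore be absorbed into a shift of $\log q$ that never exceeds $O(1/n)$. What is left costs $O(n^{-2})$ per layer, and the total is
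\[
\frac1n+\frac1{n^2}\sum_{k\le L}\Bigl(1+\frac kn\Bigr)^{-1/2}\lesssim\frac1n+\sqrt{\frac L{n^3}}.
\]

\section{Lindeberg switching at large depth}\label{sec:lind}

\subsection{Estimates for one layer}

In the first three lemmas $S$ is a normalized sum \eqref{eq:S} with deterministic coefficients, and $r$ may be either $p$ or $\min(p,3)$. We begin with an expansion by Stein's method, in the manner of Barbour \cite{Bar86}.

\begin{lemma}\label{lem:stein}
\textup{(i)} Let $h$ have a Lipschitz derivative. If $r\le3$, or $\int u^3d\mu=0$, or $h$ is even, then $|\E h(S)-\E h(N)|\lesssim\|h''\|_\infty\,\rho$.

\textup{(ii)} If $r=4$ and $h\in C^4$ is even, then $|\E h(S)-\E h(N)|\lesssim\|h^{(4)}\|_\infty\,\rho$.
\end{lemma}

\begin{proof}
By mollification we may assume that $h$ is smooth. The function
\[
f(u)=-\int_0^1\E h'\bigl(tu+\sqrt{1-t^2}N\bigr)\,dt
\]
solves $f'-uf=h-\E h(N)$, and $\|f'''\|_\infty\le\|h^{(4)}\|_\infty$. Differentiation and one Gaussian integration by parts give $\|f'\|_\infty+\|f''\|_\infty\lesssim\|h''\|_\infty$. In case (i), $f''$ is thus the bounded solution of the Stein equation $f'''-uf''=h''+2f'$. Stein's bound \cite[Lemma 2.4]{CGS11} gives $\|f'''\|_\infty\le2\|h''+2f'\|_\infty\lesssim\|h''\|_\infty$. Normalize the relevant norm of $h$ to be at most $1$.

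The Gaussian summand cancels by integration by parts, so
\[
\E h(S)-\E h(N)=\sum_j\E\bigl[a_j^2f'(S)-a_jw_jf(S)\bigr].
\]
Expand the $j$th term around $S^j=S-a_jw_j$. If $r\le3$, then $f'$ is H\"older of order $r-2$, and the term is $O(|a_j|^r)$. If $r>3$, then $f''$ is H\"older of order $r-3$, and the term equals
\[
-\tfrac12a_j^3\,\E[w_j^3]\,\E f''(S^j)+O(|a_j|^r).
\]
It remains to treat even $h$ with $r>3$. Then $f''$ is odd, so $\E f''(N)=0$. The classical bound $\Wcal_1(S,N)\lesssim\sum_i|a_i|^3$ \cite[Chapter 3]{CGS11} gives $|\E f''(S^j)|\lesssim|a_j|+\sum_i|a_i|^3$. We conclude by $(\sum_j|a_j|^3)^2\le\sum_ja_j^4\le\rho$. For $r=4$ only the bound on $f'''$ was used, which proves (ii) as well.
\end{proof}

Put $\xi_j=a_jw_j\one_{\{|a_jw_j|>1\}}$, $S''=\sum_j(\xi_j-\E\xi_j)$ and $S'=S-S''$. By Rosenthal's inequality,
\begin{equation}\label{eq:split}
\E|S'|^8\lesssim1,\qquad\E|S''|^2+\E|S''|^r\lesssim\rho.
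\end{equation}

\begin{lemma}\label{lem:last}
We have $\Wcal_2(S,N)^2\lesssim\sum_j|a_j|^p$.
\end{lemma}

\begin{proof}
Take $r=p$. By \eqref{eq:split} we may assume $\|S''\|_2\le1/2$. Then $b=\|S'\|_2$ satisfies $|b-1|\le\|S''\|_2\le 1/2$. For independent centered $X_j$ with total variance $b^2$, one has $\Wcal_2(\sum X_j,bN)^2\le Cb^{-2}\sum\E X_j^4$ \cite{Rio09,Bob13}. Apply this to $S'$, cutting its Gaussian summand into arbitrarily small pieces. Since $\E[|a_jw_j|^4;|a_jw_j|\le1]\le m_p|a_j|^p$, the triangle inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $g\ge0$ satisfy $\E g(N)=1$ and have an $M$-Lipschitz derivative, $M\ge1$. Then $g(u)\le3M(1+u^2)$. Let $S_1,\dots,S_\nu$ be independent copies of $S$, and put
\[
R=\frac1\nu\sum_ig(S_i),\qquad\pi=\nu^{-r/2}\sum_ig(S_i)^{r/2},\qquad\varepsilon=\nu^{1-r/2}.
\]
Then $R-\E R=R'+R''$ with $R',R''$ centered, and for some $C_0$
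\begin{gather}
\E(R')^4+|\E(R')^3|\lesssim\nu^{-2},\qquad\E|R''|^{r/2}\lesssim\varepsilon\rho,\label{eq:R}\\
\E(\pi-C_0\varepsilon)_+\lesssim\varepsilon(\nu^{-1}+\rho),\qquad\E\pi\lesssim\varepsilon,\qquad\E\min(\pi,1)^2\lesssim\varepsilon(\varepsilon+\rho).\label{eq:pi}
\end{gather}
The constants, $C_0$ included, grow at most polynomially in $M$.
\end{lemma}

\begin{proof}
Nonnegativity gives $(g')^2\le2Mg$, so $\sqrt g$ is $\sqrt{M/2}$-Lipschitz. Hence $\sqrt{g(u)}\le1+\sqrt{M/2}\,\E|u-N|$, which gives the first claim.

Write $g(S)=X+X^*$ with $X=g(S)\one_{\{|S''|\le1+|S'|\}}$. Then $X\lesssim1+(S')^2$ and $X^*\lesssim(S'')^2$. By \eqref{eq:split}, $\E X^4\lesssim1$ and $\E(X^*)^{r/2}\lesssim\rho$. Let $R'$ and $R''$ be the centered averages of the copies of $X$ and $X^*$. The first part of \eqref{eq:R} follows by expanding the powers. The second follows from the von Bahr--Esseen inequality: $\E|\sum Z_i|^k\le2\sum\E|Z_i|^k$ for independent centered $Z_i$ and $1\le k\le2$.

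Since $XX^*=0$, we also have $\pi=\pi'+\pi''$ with $\E\pi'\lesssim\varepsilon$, $\Var\pi'\lesssim\varepsilon^2/\nu$ and $\E\pi''\lesssim\varepsilon\rho$. As $\E(\pi'-\E\pi'-\varepsilon)_+\le\Var\pi'/\varepsilon$, the first bound in \eqref{eq:pi} follows. It implies the other two, because $\nu^{-1}\le\varepsilon$.
\end{proof}

In the rest of this section $\sigma$ is saturating or homogeneous. Constants may depend on $\sigma$ and on an upper bound for $C_W,c_b,K_1$. Put $Q=\max(K_1,\sup H)$, so that $q_\ell,K_\ell\le Q$. In the homogeneous case $Q=\infty$. Define
\[
\gamma(q)=1-\frac{qV'(q)}{V(q)},\qquad k(u)=\frac{H(u)}{u^2},\qquad D=\frac u2\frac{d}{du}.
\]

\begin{lemma}\label{lem:act}
The following hold for all real $q$ with $0<q\le3Q$.
\begin{enumerate}
\item[(i)] On $\R\setminus\{0\}$ we have $0\le-Dk\le k$, and $|D^jk|\lesssim|Dk|$ for $1\le j\le4$.
\item[(ii)] $V$ is concave and nondecreasing, and $0\le\gamma\le1$. Moreover $q^2|V''(q)|\lesssim\gamma(q)V(q)$, and $\gamma(qe^t)\asymp\gamma(q)$ for $|t|\le1$.
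\item[(iii)] $V(q)\asymp c_b+C_Wq$ and $\|g_q''\|_\infty\lesssim1$. The fourth derivatives of the even parts of $g_q$ and $g_q^2$ are $O(\gamma(q))$ and $O(1)$, respectively.
\item[(iv)] There is $c_0>0$ such that, for $g=g_q$ and any normalized sum, the average $R$ of \textbf{Lemma \ref{lem:avg}} satisfies $\E R\ge c_0$ and $\Pp(R<c_0)\le e^{-c\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) These inequalities are preserved by nonnegative linear combinations and hold for $u^{-2}$. So it suffices to consider $k_0=\sigma^2/u^2$. For homogeneous $\sigma$ it is constant on each half-line. For saturating $\sigma$ and $u>0$ we have $0\le u\sigma'<\sigma$, whence
\[
Dk_0=\sigma(u\sigma'-\sigma)/u^2\in[-k_0,0).
\]
For $1\le j\le4$ we have $D^jk_0\sim\frac13\sigma'(0)\sigma'''(0)u^2$ at $0$, and $D^jk_0\sim(-1)^j\sigma(\infty)^2u^{-2}$ at infinity. Thus the continuous functions $D^jk_0/Dk_0$ are bounded.

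(ii) We have $V'(q)=C_W\E[N^2\sigma(u)\sigma'(u)/u]$ with $u=\sqrt qN$. This is nonnegative and nonincreasing in $q$. By (i), the function $A(t)=e^{-t}V(e^t)=\E[N^2k(e^{t/2}N)]$ satisfies $0\le-A'\le A$ and $|A''|\lesssim|A'|$. The claims now follow from
\[
\gamma(e^t)=-\frac{A'}A,\qquad\frac d{dt}\gamma(e^t)=\gamma^2-\frac{A''}A,\qquad\frac{q^2V''(q)}{V(q)}=\frac{A'+A''}A\quad(q=e^t).
\]

(iii) We have $\sigma(u)^2\lesssim u^2$. On at least one half-line $\sigma(u)^2\gtrsim u^2$, globally in the homogeneous case and on bounded sets in the saturating case. This gives the order of $V$, and then the bound on $g_q''$. In the homogeneous case the even parts of $g_q$ and $g_q^2$ are polynomials of degrees $2$ and $4$ with bounded coefficients. In the saturating case $g_q$ is even, and
\[
\|g_q^{(4)}\|_\infty\lesssim\frac{C_Wq^2}{V(q)},\qquad\|(g_q^2)^{(4)}\|_\infty\lesssim\frac{(c_bC_W+C_W^2)q^2}{V(q)^2}\lesssim1.
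\]
Finally $\gamma(q)V(q)\ge C_Wq\,\E[N^2|Dk_0|(\sqrt qN)]\gtrsim C_Wq^2$, since $|Dk_0|\gtrsim u^2$ on bounded sets.

(iv) From $\E S^2=1$ and $\E|S|^p\lesssim1$ we get $\E S_+=\E(-S)_+\gtrsim1$. By the Paley--Zygmund and Chebyshev inequalities, each of $S$ and $-S$ lies in a fixed interval $[c,C]$ with probability $\gtrsim1$. By the proof of (iii), $g_q(S)\gtrsim1$ on one of these two events. Apply Hoeffding's inequality to the number of indices $i$ for which this event occurs.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $r=4$, let $R$ be as in \textbf{Lemma \ref{lem:act}}\textup{(iv)}, and put $\bar R=\E R$. If $|f|\le1$ and $\|f^{(j)}\|_\infty\le B$ for $1\le j\le4$, then for all $t\in\R$
\[
\E\bigl[f(t+\log(R/\bar R));R\ge c_0\bigr]=f(t)+\frac{f''(t)-f'(t)}{2\nu}\,\frac{\Var g_q(S)}{\bar R^2}+O\Bigl(B\,\frac{\rho+\nu^{-1}}\nu+e^{-c\nu}\Bigr).
\]
\end{lemma}

\begin{proof}
We have $\bar R\asymp1$. Put $y=R/\bar R-1=y'+y''$, with $y'=R'/\bar R$ and $y''=R''/\bar R$. On $\{R\ge c_0\}$ we have $1+y\ge c_1$ for some constant $c_1\in(0,1)$. Fix a smooth $\Lambda$, with bounded derivatives of orders $1$ to $4$, that equals $\log(1+u)$ for $1+u\ge c_1$. Set $\tilde f(u)=f(t+\Lambda(u))$. The left-hand side is $\E\tilde f(y)+O(e^{-c\nu})$.

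The quadratic Taylor polynomial of $\tilde f$ at $0$ gives the two main terms. The remainder $J$ satisfies
\[
|J'(u)|\lesssim Bu^2,\qquad|J''(u)|\lesssim B,\qquad J(u)=\tfrac16\tilde f'''(0)u^3+O(Bu^4).
\]
Hence $J(y)=\frac16\tilde f'''(0)(y')^3+O(B((y')^4+(y'')^2))$, and \eqref{eq:R} finishes the proof.
\end{proof}

\subsection{Smoothing by Gaussian layers}

With $N_1,\dots,N_{n_\ell}$ the coordinates of $\bN$, one Gaussian layer acts on $t=\log q$ through
\[
\Phi(t)=\log\Bigl(\frac1{n_\ell}\sum_iH(e^{t/2}N_i)\Bigr),\qquad P_\ell f(t)=\E f(\Phi(t)).
\]
If $c_b=0$ and $\sigma$ vanishes on a half-line, the sum can be zero. This event does not depend on $t$, and on it we read $f\circ\Phi$ as $0$. Let $F:\R^d\to[-1,1]$ be measurable with $F(0)=0$, and define
\[
\varphi_{L+1}(t)=\E F(e^{t/2}\bN),\qquad\varphi_\ell=P_\ell\varphi_{\ell+1},\qquad T_\ell=\sum_{m=\ell}^L\frac1{n_m}.
\]

\begin{proposition}\label{prop:smooth}
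For $1\le\ell\le L+1$ and $1\le j\le4$ we have $\|\varphi_\ell^{(j)}\|_\infty\lesssim(1+T_\ell)^{-1/2}$.
\end{proposition}

\begin{proof}
For $\ell=L+1$, differentiate the Gaussian density. For $\ell\le L$ write $\Phi(t)=t+\log A(t)$, where now $A(t)=n_\ell^{-1}\sum_iN_i^2k(e^{t/2}N_i)$. By \textbf{Lemma \ref{lem:act}}(i), $\beta:=-A'/A$ lies in $[0,1]$ and $|A^{(j)}/A|\lesssim\beta$ for $1\le j\le4$. Therefore $\Phi'=1-\beta$ and $|\Phi^{(j)}|\lesssim\beta$ for $j=2,3,4$.

Let $f\in C_b^4$. In the chain rule for $(f\circ\Phi)^{(j)}$, every term other than $f^{(j)}(\Phi)(\Phi')^j$ contains a higher derivative of $\Phi$. By convexity of the square, for some $C_1\geq1$,
\[
\bigl((f\circ\Phi)^{(j)}\bigr)^2\le(1-\beta)f^{(j)}(\Phi)^2+C_1\beta\sum_{1\le i<j}f^{(i)}(\Phi)^2,\qquad1\le j\le4.
\]
Put $\eta=1/(1+C_1)$, so that $C_1\sum_{j>i}\eta^j=\eta^i$, and define
\[
U(f)=\sum_{j=1}^4\eta^j(f^{(j)})^2,\qquad U_0(f)=\sum_{j=0}^3\eta^j(f^{(j)})^2.
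\]
Summing the last inequality gives the pathwise bounds
\begin{equation}\label{eq:jet}
U(f\circ\Phi)\le U(f)\circ\Phi,\qquad U_0(f\circ\Phi)\le U_0(f)\circ\Phi.
\end{equation}
In particular $P_\ell f\in C_b^4$, and $U(P_\ell f)\le P_\ell U(f)$ by Jensen's inequality.

Next, $X_j=(f\circ\Phi)^{(j)}(t)$ is a bounded function of the vector $e^{t/2}\bN$ alone. Differentiating the density of this vector in $t$, we obtain for $0\le j\le3$
\[
\bigl((P_\ell f)^{(j+1)}(t)\bigr)^2=\Bigl(\E\Bigl[X_j\,\frac{|\bN|^2-n_\ell}2\Bigr]\Bigr)^2\le\frac{n_\ell}2\Var X_j .
\]
Multiply by $\eta^j$, sum over $j$, and use \eqref{eq:jet}. This gives
\[
U_0(P_\ell f)+n_\ell^{-1}U(P_\ell f)\le P_\ell U_0(f).
\]
Thus $\mathcal E_\ell=U_0(\varphi_\ell)+(1+T_\ell)U(\varphi_\ell)$ satisfies $\mathcal E_\ell\le P_\ell\mathcal E_{\ell+1}$. We conclude that $\|\mathcal E_\ell\|_\infty\le\|\mathcal E_{L+1}\|_\infty\lesssim1$.
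\end{proof}

\subsection{The exchange with a compensating shift}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:lind}}]
Here $r=4$ and $\varepsilon_\ell=1/n_\ell$ for $1\le\ell\le L$. We may assume that $n$ exceeds a large constant and that $T\le n^2$, since otherwise there is nothing to prove. Let $F$ be the indicator of a Borel set minus its value at $0$. Then
\[
\E F(\tilde z^{(L+1)})=\varphi_1(\log K_1),\qquad\E F(\hat z^{(L+1)})=\E[\varphi_{L+1}(\log q_{L+1});q_{L+1}>0].
\]

\emph{Step 1: good events.} Let $G_\ell=\{R_m\ge c_0\text{ for all }m<\ell\}\in\Fcal_\ell$. On this event $q_\ell>0$. By \textbf{Lemma \ref{lem:act}}(iv),
\begin{equation}\label{eq:bad}
\Pp(G_{L+1}^c)\le\sum_\ell e^{-cn_\ell}\lesssim T/n^2\le\sqrt T/n.
\end{equation}
On $G_\ell$, $\ell\ge2$, we have $\rho_\ell\le c_0^{-2}\pi_{\ell-1}$, while $\rho_1=0$. So \eqref{eq:pi} gives, with $C_2=C_0/c_0^2$,
\begin{equation}\label{eq:rho}
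\E[\rho_\ell;G_\ell]\lesssim\varepsilon_{\ell-1},\qquad\E[(\rho_\ell-C_2/n)_+;G_\ell]\lesssim\varepsilon_{\ell-1}/n .
\end{equation}
The second bound uses the first one in layer $\ell-1$.

On $G_\ell$ write $q=q_\ell$ and $\bar R=\E_\ell R_\ell\ge c_0$. Either $g_q$ is even or $S$ is symmetric. In both cases only the even parts of $g_q$ and $g_q^2$ contribute to expectations. By \textbf{Lemmas \ref{lem:stein}}(ii) and \textbf{\ref{lem:act}}(iii),
\begin{equation}\label{eq:bias}
|\log\bar R|\le C_3\gamma(q)\rho_\ell,\qquad|\E_\ell g_q(S_1)^2-\E_\ell g_q(N)^2|\lesssim\rho_\ell .
\end{equation}

\emph{Step 2: the shift.} By \textbf{Lemma \ref{lem:act}}(ii), there is $c_2\in(0,1)$ such that for $|\Delta|\le1$
\begin{equation}\label{eq:contr}
\Bigl|\log\frac{V(qe^\Delta)}{V(q)}\Bigr|=\Bigl|\int_0^\Delta(1-\gamma(qe^t))\,dt\Bigr|\le(1-c_2\gamma(q))|\Delta|.
\end{equation}
Put $\delta=C_2C_3/(c_2n)$, which we may assume is at most $1$. Let $\Delta_1=0$. Given $\Delta_\ell\in[-\delta,\delta]$, define on $G_\ell$
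\[
\tilde q=qe^{\Delta_\ell},\qquad\Delta^*=\log\frac{V(\tilde q)}{V(q)}-\log\bar R,
\]
and let $\Delta_{\ell+1}$ be the point of $[-\delta,\delta]$ nearest to $\Delta^*$. These variables are $\Fcal_\ell$-measurable. By \eqref{eq:bias} and \eqref{eq:contr},
\[
|\Delta^*|\le(1-c_2\gamma(q))\delta+C_3\gamma(q)\rho_\ell=\delta+C_3\gamma(q)(\rho_\ell-C_2/n).
\]
It follows that
\begin{equation}\label{eq:clip}
|\Delta_{\ell+1}-\Delta^*|\le C_3(\rho_\ell-C_2/n)_+.
\end{equation}

\emph{Step 3: one exchange.} Put $t_\ell=\log q_\ell+\Delta_\ell$ and $t^*=\log V(\tilde q)$. By construction,
\[
\log q_{\ell+1}+\Delta^*=t^*+\log(R_\ell/\bar R),\qquad\varphi_\ell(t_\ell)=\E_\ell[\varphi_{\ell+1}(t^*+\log\tilde R);\tilde R>0],
\]
where $\tilde R$ is an average of $n_\ell$ independent copies of $g_{\tilde q}(N)$ and has mean $1$. Apply \textbf{Lemma \ref{lem:exp}} to both $R_\ell$ and $\tilde R$, with $f=\varphi_{\ell+1}$ and the same point $t^*$. The leading terms agree.

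To compare the variance terms, note that $0\le DH\le H$ by \textbf{Lemma \ref{lem:act}}(i), and $0\le qV'\le V$. Hence $e^{-\delta}g_q\le g_{\tilde q}\le e^\delta g_q$. Together with \eqref{eq:bias}, this shows that the conditional variances of $g_q(S_1)/\bar R$ and of $g_{\tilde q}(N)$ differ by $O(\rho_\ell+1/n)$. Using \eqref{eq:clip} and \textbf{Proposition \ref{prop:smooth}}, we obtain on $G_\ell$
\[
\bigl|\E_\ell[\varphi_{\ell+1}(t_{\ell+1});G_{\ell+1}]-\varphi_\ell(t_\ell)\bigr|\lesssim\frac{\varepsilon_\ell(\rho_\ell+1/n)+(\rho_\ell-C_2/n)_+}{\sqrt{1+T_{\ell+1}}}+e^{-cn_\ell}.
\]

\emph{Step 4: summation.} Take expectations on $G_\ell$ and sum over $\ell$. By \eqref{eq:bad} and \eqref{eq:rho},
\[
\bigl|\E[\varphi_{L+1}(t_{L+1});G_{L+1}]-\varphi_1(\log K_1)\bigr|\lesssim\frac1n\sum_{\ell=1}^L\frac{\varepsilon_\ell+\varepsilon_{\ell-1}}{\sqrt{1+T_{\ell+1}}}+\frac{\sqrt T}n.
\]
Since all $\varepsilon_\ell\le1$, the sum is at most a constant times $\sum_\ell(T_\ell-T_{\ell+1})/\sqrt{T_\ell}\le2\sqrt T$. Replacing $t_{L+1}$ by $\log q_{L+1}$ costs $O(\delta)=O(1/n)$, and the cost of removing $G_{L+1}$ is bounded by \eqref{eq:bad}. This proves \eqref{eq:TV}.

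Given $\Fcal_{L+1}$, both $z^{(L+1)}$ and $\hat z^{(L+1)}$ have independent coordinates. The Berry--Esseen theorem and $\sum_j|a_j|^3\le\sqrt{\rho}$ give $d_K(z^{(L+1)},\hat z^{(L+1)})\lesssim\E\sqrt{\rho_{L+1}}$. By \eqref{eq:bad} and \eqref{eq:rho} this is $O(n_L^{-1/2}+\sqrt T/n)$, and \eqref{eq:Kol} follows.
\end{proof}

\section{Proof of \textbf{Theorem \ref{thm:W2}} and \textbf{Theorem \ref{thm:general}}}\label{sec:W2}

We return to a general activation, with $r$ as in \eqref{eq:T}. Recall that $Y_\ell=q_\ell/K_\ell$, and put $v_\ell(y)=V(K_\ell y)/K_{\ell+1}$. Then $Y_1=1$, $v_\ell(1)=1$, and $Y_{\ell+1}=v_\ell(Y_\ell)R_\ell$ when $Y_\ell>0$. Both theorems follow from one estimate.

\begin{proposition}\label{prop:stable}
Let $\Gamma\ge1$ and $I=[1-\frac1{2\Gamma},1+\frac1{2\Gamma}]$. Put
\[
\lambda_\ell=\max\bigl(1,\sup_I|v_\ell'|\bigr),\qquad\chi_\ell=v_\ell'(1),\qquad\theta_\ell=\sup_I|v_\ell''|.
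\]
Assume that
\begin{enumerate}
\item[(S1)] $C_W\|(\sigma^2)''\|_\infty K_\ell\le\Gamma K_{\ell+1}$ for $\ell\le L$;
\item[(S2)] $\prod_{\ell\le L}\lambda_\ell\le\Gamma$;
\item[(S3)] $\sum_{\ell\le L}\theta_\ell\prod_{m=\ell+1}^L|\chi_m|\le\Gamma$;
\item[(S4)] $\E_\ell Y_{L+1}\le\Gamma(1+Y_\ell)$ for $\ell\le L$.
\end{enumerate}
Then \eqref{eq:W2} holds with $C=C'\Gamma^{C'}$, where $C'=C'(p,m_p,d)$.
\end{proposition}

\begin{proof}
In this proof constants may grow polynomially in $\Gamma$. By (S4), $\E Y_{L+1}\le2\Gamma$, so we may assume $T\le1$. Let $\tau$ be the first $\ell\le L+1$ with $Y_\ell\notin I$, and $\tau=\infty$ if there is none. In this section $G_\ell=\{\tau>\ell\}$.

\emph{Step 1: the noise in one layer.} On $G_\ell$ we have $|v_\ell(Y_\ell)-1|\le1/2$, and hence $\|g_{q_\ell}''\|_\infty\le3\Gamma$ by (S1). On $G_{\ell+1}$ we also have $R_\ell\ge1/3$, so $\rho_{\ell+1}\lesssim\min(\pi_\ell,1)$. By \eqref{eq:pi},
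\begin{equation}\label{eq:rho2}
\E[\rho_{\ell+1};G_{\ell+1}]\lesssim\varepsilon_\ell,\qquad\E[\rho_{\ell+1}^2;G_{\ell+1}]\lesssim\varepsilon_\ell(\varepsilon_\ell+\varepsilon_{\ell-1}).
\end{equation}
Thus $\delta_\ell=(\varepsilon_\ell+\rho_\ell)\one_{G_\ell}$ satisfies $\sum_{\ell\le L}\|\delta_\ell\|_2\lesssim T$.

Let $\omega(t)=\min(t^2,|t|)$. On $G_\ell$ write
\[
\zeta:=Y_{\ell+1}-v_\ell(Y_\ell)=v_\ell(Y_\ell)\bigl((\E_\ell R_\ell-1)+R'+R''\bigr).
\]
By \textbf{Lemma \ref{lem:stein}}(i), $|\E_\ell R_\ell-1|\lesssim\rho_\ell$. Both $\omega$ and $\psi$ are subadditive up to a constant factor, and both are at most $4|t|^{r/2}$. Use this bound for $R''$, and use $\omega(t)\le t^2$, $\psi(t)\le t^4$ for the other two terms. Then \eqref{eq:R} gives, on $G_\ell$,
\begin{equation}\label{eq:noise}
|\E_\ell\zeta|+\E_\ell\omega(\zeta)\lesssim\delta_\ell,\qquad\E_\ell\psi(\zeta)\lesssim\delta_\ell^2.
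\end{equation}

\emph{Step 2: fluctuations.} From $0\le\psi''(u)\le12u^2$ and $|\psi'|\le4$ we get, for all $b,t\in\R$,
\[
\psi(b+t)\le\psi(b)+\psi'(b)t+12\bigl(b^2\omega(t)+\psi(t)\bigr).
\]
Put $X_\ell=Y_{\ell\wedge\tau}-1$. On $G_\ell$ take $t=\zeta$ and $b=v_\ell(Y_\ell)-1$, so that $|b|\le\lambda_\ell|X_\ell|\le1/2$. By \eqref{eq:noise}, $\E_\ell\psi(X_{\ell+1})\le b^4+C(b^2\delta_\ell+\delta_\ell^2)$. Hence
\[
\E_\ell\psi(X_{\ell+1})\le\bigl(\lambda_\ell^2\sqrt{\psi(X_\ell)}+C\delta_\ell\bigr)^2.
\]
This also holds off $G_\ell$, where $X_{\ell+1}=X_\ell$. By Minkowski's inequality, $u_\ell=(\E\psi(X_\ell))^{1/2}$ satisfies $u_{\ell+1}\le\lambda_\ell^2u_\ell+C\|\delta_\ell\|_2$. As $u_1=0$, (S2) gives $u_\ell\lesssim T$ for all $\ell\le L+1$.

On $\{\tau<\infty\}$ we have $1+Y_\tau\lesssim\psi(X_{L+1})$. Applying (S4) on each event $\{\tau=\ell\}$, we find
\begin{equation}\label{eq:exit}
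\E[1+Y_{L+1};\tau<\infty]\lesssim\E[1+Y_\tau;\tau<\infty]\lesssim T^2.
\end{equation}
Since $\psi$ grows linearly, it follows that $\E\psi(Y_{L+1}-1)\lesssim T^2$.

\emph{Step 3: the mean.} Let $e_\ell=\E[Y_\ell-1;G_\ell]$. We have $\E[X_\ell^2;G_\ell]\le u_\ell\lesssim T$. Taylor's formula for $v_\ell$ and \eqref{eq:noise} therefore give
\[
|e_{\ell+1}-\chi_\ell e_\ell|\lesssim\theta_\ell T+\E\delta_\ell+\E[1+Y_\tau;\tau=\ell+1].
\]
Iterate from $e_1=0$. The first terms are summed by (S3), and the others by (S2) and \eqref{eq:exit}. This yields $|e_{L+1}|\lesssim T$. By \eqref{eq:exit} again, $|\E Y_{L+1}-1|\lesssim T$. \textbf{Lemma \ref{lem:mix}} now gives
\[
\Wcal_2(\sqrt{Y_{L+1}}\bN,\bN)\lesssim T.
\]

\emph{Step 4: the last layer.} Given $\Fcal_{L+1}$, couple each output coordinate with a Gaussian variable through its quantile function. By \textbf{Lemma \ref{lem:last}},
\[
\Wcal_2\bigl(z^{(L+1)}/\sqrt{K_{L+1}},\sqrt{Y_{L+1}}\bN\bigr)^2\lesssim\E\Bigl[Y_{L+1}\sum_j|a_j|^p\Bigr]\lesssim n_L^{1-p/2}+T^2.
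\]
On $G_{L+1}$ we used the first bound of \eqref{eq:rho2}, whose proof also works with $p$ in place of $r$. Off $G_{L+1}$ we used \eqref{eq:exit}. The triangle inequality finishes the proof.
\end{proof}

Conditions (S1)--(S4) remain true when $\Gamma$ is increased, so they can be checked one at a time.

\begin{proof}[Proof of \textbf{Theorem \ref{thm:W2}}]
We show that $\Gamma$ can be chosen independently of the depth and the widths.

\emph{Case} (a). Condition (S1) follows from \textbf{Lemma \ref{lem:act}}(iii). By part (ii) of that lemma, $\chi_\ell=1-\gamma(K_\ell)\in[0,1]$ and $|v_\ell''|\lesssim1-\chi_\ell$ on $[1/2,3/2]$. For large $\Gamma$ this forces $0\le v_\ell'\le1$ on $I$, which gives (S2). Condition (S3) follows from the telescoping bound $\sum_\ell(1-\chi_\ell)\prod_{m>\ell}\chi_m\le1$.

For (S4), apply \textbf{Lemma \ref{lem:stein}}(i) to $h(u)=H(\sqrt{q_m}u)/K_{m+1}$, which has $\|h''\|_\infty\lesssim Y_m$. By concavity of $v_m$,
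\[
\E_mY_{m+1}\le1+\chi_m(Y_m-1)+CY_m\rho_m.
\]
By \eqref{eq:rec}, $R_{m-1}\rho_m\lesssim\pi_{m-1}+\one_{\{R_{m-1}<c_0\}}$. So \eqref{eq:pi} and \textbf{Lemma \ref{lem:act}}(iv) give
\[
\E_{m-1}[Y_m\rho_m]\lesssim\varepsilon_{m-1}v_{m-1}(Y_{m-1})\le\varepsilon_{m-1}(1+Y_{m-1}).
\]
If some $q_m$ vanishes then all later ones do, and both bounds remain true. Fix $\ell$ and let $B_m=\max(1,\E_\ell Y_\ell,\dots,\E_\ell Y_m)$. The two bounds show that $B_{\ell+1}\lesssim1+Y_\ell$, and that $B_{m+1}\le(1+C\varepsilon_{m-1})B_m$ for $m>\ell$. Since $T\le1$, (S4) follows.

\emph{Case} (b). The numbers $K_\ell$ stay in a compact subset of $(0,\infty)$ and the $Y_\ell$ are uniformly bounded. This gives (S1) and (S4). The map $V$ is smooth on $(0,\infty)$. So the $\theta_\ell$ are bounded, and $v_\ell'(y)\to V'(K_*y)$ uniformly on $[1/2,3/2]$. Hence there are $\ell_0$, $\lambda<1$ and a neighbourhood of $1$ on which $|v_\ell'|\le\lambda$ for all $\ell\ge\ell_0$. This gives (S2) and (S3).
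\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:general}}]
With $g=g_{K_\ell}$ we have $v_\ell(y)=\E g(\sqrt yN)$ and $\|g''\|_\infty\le M$. Moreover
\[
v_\ell'(y)=\frac12\E g''(\sqrt yN),\qquad v_\ell''(y)=\frac1{4y}\E\bigl[(N^2-1)g''(\sqrt yN)\bigr].
\]
So $\lambda_\ell,\theta_\ell\le M$. The bound $g(u)\le3M(1+u^2)$ gives $\E_\ell(1+Y_{\ell+1})\le4M(1+Y_\ell)$. Thus (S1)--(S4) hold with $\Gamma=(4M)^L$.
\end{proof}

\section{Proof of \textbf{Theorem \ref{thm:cubic}}}\label{sec:cubic}

Here $r=4$, and constants may depend on $\sigma,\mu,C_W$ and $x$.

\emph{Step 1: the nonlinearity is negligible.} For a saturating activation,
\[
\frac{u^4}{1+u^2}\lesssim\sigma'(0)^2u^2-\sigma(u)^2\lesssim u^4.
\]
The function $t^2/(1+t)$ is convex, $\alpha\le1$ and $\E(z_1^{(\ell)})^2=\E q_\ell\le Q$. Jensen's inequality gives $\E q_{\ell+1}\le\E q_\ell-c(\E q_\ell)^2$. Hence $\E q_\ell\lesssim1/\ell$.

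In layer $\ell$ put
\[
h(u)=\frac{\sigma(\sqrt{q_\ell}u)^2}{\sigma'(0)^2q_\ell},\qquad B_\ell=\frac1n\sum_ih(S_i)=\frac{q_{\ell+1}}{\alpha q_\ell},\qquad y_\ell=\frac1n\sum_i(S_i^2-1).
\]
Then $0\le u^2-h(u)\lesssim q_\ell u^4$. Let $G_\ell$ be the event that $R_m\ge c_0$ and $|y_m|\le1/2$ for all $m<\ell$. By Rosenthal's inequality, $\E_\ell|y_\ell|^j\le C_jn^{-j/2}$ for every $j\ge2$. With \textbf{Lemma \ref{lem:act}}(iv) and $L=O(n^3)$, this gives $\Pp(G_{L+1})\to1$. As in \eqref{eq:rho}, $\E[\rho_\ell;G_\ell]\lesssim1/n$.

On $G_{\ell+1}$ we have $B_\ell\asymp R_\ell\gtrsim1$, and therefore
\[
\log B_\ell=\Lambda_\ell+O\Bigl(|y_\ell|^5+\frac{q_\ell}n\sum_iS_i^4\Bigr),\qquad\Lambda_\ell=y_\ell-\frac{y_\ell^2}2+\frac{y_\ell^3}3-\frac{y_\ell^4}4.
\]
The expectations of these errors on $G_{\ell+1}$ add up to $O(Ln^{-5/2}+\log L)=o(n)$. Writing $o_\Pp$ for order in probability, we get
\begin{equation}\label{eq:logq}
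\log q_{L+1}-L\log\alpha=\sum_{\ell\le L}\one_{G_\ell}\Lambda_\ell+o_\Pp(n).
\end{equation}

\emph{Step 2: the drift.} A normalized sum has $\E S^4=3+\kappa\rho$. Its cumulants of each order $j\ge3$ are $O(\sqrt\rho)$, so $\E(S^2-1)^3=8+O(\sqrt\rho)$. Therefore
\[
\E_\ell y_\ell^2=\frac{2+\kappa\rho_\ell}n,\qquad\E_\ell y_\ell^3=\frac{8+O(\sqrt{\rho_\ell})}{n^2},\qquad\E_\ell y_\ell^4=\frac{12+O(\rho_\ell+1/n)}{n^2},
\]
and
\[
\E_\ell\Lambda_\ell=-\frac1n-\frac1{3n^2}-\frac{\kappa\rho_\ell}{2n}+O\Bigl(\frac{\sqrt{\rho_\ell}}{n^2}+\frac1{n^3}\Bigr).
\]
Next, $n\rho_{\ell+1}=B_\ell^{-2}\,n^{-1}\sum_ih(S_i)^2$. On $G_{\ell+1}$ this gives
\[
|n\rho_{\ell+1}-3|\lesssim\Bigl|\frac1n\sum_ih(S_i)^2-3\Bigr|+|B_\ell^2-1|.
\]
The conditional expectation of the right-hand side is $O(n^{-1/2}+\rho_\ell+q_\ell)$. It follows that $\sum_{\ell\le L}\E[|n\rho_\ell-3|;G_\ell]=o(L)$, and so
\begin{equation}\label{eq:drift}
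\sum_{\ell\le L}\one_{G_\ell}\E_\ell\Lambda_\ell=-\frac Ln-\Bigl(\frac13+\frac{3\kappa}2\Bigr)\frac L{n^2}+o_\Pp(n).
\end{equation}

\emph{Step 3: the fluctuations.} Consider the martingale differences $n^{-1}\one_{G_\ell}(\Lambda_\ell-\E_\ell\Lambda_\ell)$. Their conditional variances are $n^{-3}\one_{G_\ell}(2+O(\rho_\ell+n^{-1/2}))$, and the sum of these tends to $2\theta$ in probability. The sum of their fourth moments is $O(Ln^{-6})\to0$. By the martingale central limit theorem \cite[Corollary 3.1]{HH80}, the sum of the differences converges in law to $\Ncal(0,2\theta)$.

Together with \eqref{eq:logq} and \eqref{eq:drift}, this proves \eqref{eq:cubic} with $q_{L+1}$ in place of $(z_1^{(L+1)})^2$. Since $\rho_{L+1}\to0$ in probability, $z_1^{(L+1)}/\sqrt{q_{L+1}}\Rightarrow N$, and the same is true for $\hat z_1^{(L+1)}$. This proves \eqref{eq:cubic} for both.

For $\tilde z^{(L+1)}$ the limit has $\kappa=0$. The two limits have variance $2\theta$, and their means differ by $3|\kappa|\theta/2$. Testing the half-line that ends at the midpoint of the means gives the stated probability. The corresponding event has the form $\{|z_1|\le t\}$, which accounts for the factor $2$ in front of $d_K$.\qed

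\appendix
\section{Lower bounds in the Wasserstein distance}\label{app:lower}

\emph{The term $T$.} Let $\sigma(u)=u$, $c_b=0$ and $\mu=\Ncal(0,1)$, so that $T=\sum_\ell1/n_\ell$. Then $z_1^{(L+1)}/\sqrt{K_{L+1}}$ has the law of $N\prod_\ell(\chi^2_{n_\ell}/n_\ell)^{1/2}$, with independent chi-squared factors. We have $\E(\chi_\nu^2/\nu)^{1/2}\le e^{-c/\nu}$ for all $\nu$, since this mean is less than $1$ and equals $1-\frac1{4\nu}+O(\nu^{-2})$. Testing the Lipschitz function $|z_1|$ gives
\[
\Wcal_2\bigl(z^{(L+1)},\Zcal^{(L+1)}\bigr)\ge\sqrt{2K_{L+1}/\pi}\,\bigl(1-e^{-cT}\bigr).
\]

\emph{The exponent $(p-2)/4$.} Let $L=d=1$, $n_1=n$, $\sigma=\tanh$ and $c_b=0$. Fix $p'>p$, and let $\mu$ be symmetric with $\mu(|u|>t)\asymp t^{-p'}$ for large $t$. With probability tending to one, at least $cn$ of the numbers $|\sigma(z_j^{(1)})|$ exceed $c$. Independent symmetric variables satisfy L\'evy's inequality $\Pp(|\sum X_j|>t)\ge\frac12\Pp(\max|X_j|>t)$. For $t=\log n$ and large $n$ it gives $\Pp(|z^{(2)}|>2t)\gtrsim n(t\sqrt n)^{-p'}$. Hence
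\[
\Wcal_2(z^{(2)},\Zcal^{(2)})\ge\|(|z^{(2)}|-t)_+\|_2-\|(|\Zcal^{(2)}|-t)_+\|_2\gtrsim n^{-(p'-2)/4}(\log n)^{1-p'/2},
\]
with constants independent of $n$. Here $p'$ can be taken arbitrarily close to $p$.

\section{Proof of \textbf{Lemma \ref{lem:mix}}}\label{app:mix}

We pass through relative entropy, as in \cite{CP25}. Put $u^2=\E\psi(Y-1)$ and $X=(Y-1)\one_{\{|Y-1|\le1/2\}}$. Since $|t|\le8\psi(t)$ for $|t|\ge1/2$,
\[
\E\bigl(\sqrt Y-\sqrt{1+X}\bigr)^2\le8u^2,\qquad|\E X|\le|\E Y-1|+\min(\tfrac12,8u^2),\qquad\E X^2\le u.
\]
Note that $\min(\frac12,8u^2)\le2u$. It therefore suffices to show that
\[
\Wcal_2(\sqrt{1+X}\bN,\bN)^2\lesssim(\E X)^2+(\E X^2)^2.
\]
Let $\phi_y$ be the density of $\Ncal(0,yI_d)$. For $|s|,|t|\le1/2$, a Gaussian integral gives $\int\phi_{1+s}\phi_{1+t}/\phi_1=(1-st)^{-d/2}$. With $X'$ an independent copy of $X$, the $\chi^2$-divergence of $\sqrt{1+X}\bN$ from $\bN$ is thus
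\[
\E(1-XX')^{-d/2}-1\le\tfrac d2(\E X)^2+C(\E X^2)^2.
\]
Relative entropy is at most the $\chi^2$-divergence. By Talagrand's inequality \cite{Tal96}, the squared $\Wcal_2$-distance to the standard Gaussian law is at most twice the relative entropy. The lemma follows.\qed

\end{document}
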